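\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\nur}{\nu_{\rm r}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{{\Large\bf Active behaviors: nullators, norators\\ and the least number of amplifiers}}
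\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear multiport that is not passive can be built only with active or singular elements. The classical synthesis theorems bound the number of such elements in terms of the number of ports. This paper determines how many a given behavior requires, when positive resistors, inductors, capacitors, ideal transformers and gyrators are free.

Let $\B$ be an $n$-port behavior, possibly uncontrollable, with any number $\m$ of inputs. Let $\nu$ be the least number of negative squares of its dissipation rate, as the stored energy ranges over the positive definite quadratic functions of a minimal state. Our first main result is that $\B$ can be realized with at most $a$ nullators, $b$ norators and $c$ negative resistors if and only if $b+c\geqslant\nu$ and $a+c\geqslant\nu+n-\m$. Hidden states never lower these numbers.

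We then exclude gyrators. For behaviors with a proper symmetric impedance this at most doubles the number of negative resistors, and the factor two is attained. For the controllable ones we characterize the attainable numbers of capacitors, inductors and negative resistors. Here redundant reactive elements can reduce the number of negative resistors from the McMillan degree to one.

We finally prove that it is NP-hard to decide whether one negative resistor suffices, with gyrators or without, already for reciprocal two-ports.
\end{abstract}

\section{Introduction}

Dissipativity theory grew out of the question of which port behaviors can be built from passive elements. The link between the two subjects is less direct for behaviors that are uncontrollable or have fewer inputs than ports. Selvaraj, Belur and Abdulrazak \cite{SBA11} compared several definitions of dissipativity for such behaviors. They examined when a storage function needs hidden variables, stressed the role of the input cardinality, and observed that the realization of tall and of autonomous sub-behaviors of passive networks was largely unexplored. Their extreme example is the nullator $v=i=0$. It is dissipative under each of their definitions, and yet it cannot be built from passive elements. We take up the quantitative question behind this example: how many active or singular elements does a given behavior require?

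Two kinds of answer are available. First, the behaviors that require none are known. The controllable case is classical \cite{AV73}, and Hughes removed the controllability assumption, both with gyrators \cite{Hug17a,Hug17b} and without them \cite{Hug19,Hug18}. Second, there are worst-case counts. Carlin and Youla \cite{CY61} realized every rational $n\times n$ immittance with at most $n$ negative resistors, and obtained the nullator and the norator from negative resistors (see also \cite{Car64}). Sandberg \cite{San61} showed that $n$ controlled sources suffice for transformerless RC synthesis and are in general necessary. We know of no earlier determination of the least number for a prescribed behavior.

Our main result, Theorem \ref{thm:main}, gives this number for every linear behavior, together with all the ways of trading nullators, norators and negative resistors against each other. A single integer $\nu(\B)$ and the input cardinality decide the matter, and $\nu(\B)$ involves only functions of the observable state. Theorem \ref{thm:rec} shows that hidden variables do matter once gyrators are excluded. Theorem \ref{thm:hard} shows that the nonconvex minimization defining $\nu(\B)$ cannot be replaced by a polynomial-time test unless ${\rm P}={\rm NP}$. The obvious frequency-domain test fails by the largest possible margin: an $n$-port that is active in at most one direction at each point of the right half-plane may need $n$ amplifiers (Example \ref{ex:gap}). Ideal transformers are allowed throughout the paper.

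\section{Preliminaries}

This section fixes our conventions for behaviors and networks and collects the linear algebra that we need. The numbers of positive, negative and zero squares of a quadratic form are denoted by $\sigma_+$, $\sigma_-$ and $\sigma_0$, and $\jj=\sqrt{-1}$.

\subsection{Behaviors and states}

An \emph{$n$-port behavior} $\B$ is the set of smooth solutions $w=(v,i):\R\to\R^{2n}$ of a system of linear differential equations with constant real coefficients. Its input cardinality is $\m=\m(\B)$. For a Euclidean space $X$ and a subspace $\cR\subseteq X\times X\times\R^{2n}$, put
\[
\B(\cR):=\{w \mid (x,\dot x,w)(t)\in\cR \mbox{ for all $t$, for some smooth $x$}\},
\]
where $w$ is also smooth. The following is standard \cite{Wil91,RW97}.

\begin{prop}\label{prop:state}
Every $n$-port behavior equals $\B(\cR)$ for a subspace
\begin{equation}\label{eq:min}
\cR=\{(x,\,Ax+Bu,\,w)\mid x\in\R^d,\ u\in\R^{\m}\},
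\end{equation}
where $w$ consists of the components of $u$ and of $Cx+Du$ in some fixed order, and $(C,A)$ is observable. The subspace $\cR$ is unique up to a change of basis in $\R^d$. The behavior is controllable if and only if $(A,B)$ is.
\end{prop}

We call \eqref{eq:min} a \emph{minimal representation} and $d$ the \emph{McMillan degree}. If one can take $u=i$, then $\B$ has the \emph{proper impedance} $Z(s)=D+C(sI-A)^{-1}B$. The controllable behavior with impedance $Z$ is denoted by $\B_Z$. It is contained in every behavior with that impedance.

\subsection{Networks}

The \emph{passive elements} are positive resistors, inductors and capacitors, gyrators, and ideal transformers. A multiport transformer imposes $V\in\cU$, $I\in\cU^\perp$ on its voltages and currents, for some subspace $\cU$. A \emph{nullator} is the one-port $V=I=0$, and a \emph{norator} is the one-port with $V$ and $I$ both free. A nullator and a norator together form a \emph{nullor}, the usual model of an ideal operational amplifier.

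A \emph{network} consists of finitely many elements connected according to Kirchhoff's laws. It \emph{realizes} $\B$ if $\B$ is exactly the set of port trajectories that extend to smooth solutions of the network equations. We do not require the extension to be unique.

A \emph{static $N$-port} is a subspace of pairs $(V,I)\in\R^N\times\R^N$. It carries the power form $V^TI$. We use reactance extraction \cite{YT66,AV73}. After inserting transformers, all inductances and capacitances of a network equal one. Let $x_C,y_C$ be the capacitor voltages and currents, and let $x_L,y_L$ be the inductor currents and voltages. Removing these elements leaves a static multiport with
\begin{equation}\label{eq:ports}
V=(v,x_C,y_L),\qquad I=(i,-y_C,-x_L).
\end{equation}
With $x=(x_C,x_L)$ and $y=(y_C,y_L)$, we regard it as a subspace $\tilde\cR$ of triples $(x,y,w)$. Its power form is $v^Ti-x^Ty$, and the network realizes $\B(\tilde\cR)$.

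\subsection{Indefinite linear algebra}

For a static $N$-port $\cR$, let $\sigma_\pm,\sigma_0$ refer to the power form on $\cR$, and define
\begin{equation}\label{eq:pq}
p(\cR):=\sigma_-,\qquad q(\cR):=N-\sigma_+-\sigma_0=p(\cR)+N-\dim\cR .
\end{equation}
Thus $N-q(\cR)$ is the largest dimension of a subspace of $\cR$ on which the power is nonnegative. Both indices add under direct sums. The pair $(p,q)$ equals $(0,1)$ for a nullator, $(1,0)$ for a norator and $(1,1)$ for a negative resistor. It equals $(0,0)$ for a positive resistor, a transformer and a gyrator.

A subspace $\cL$ is \emph{neutral} if the power vanishes on it. Write $\cL^{[\perp]}$ for its orthogonal complement with respect to the power form. If $\dim\cL=l$, then $\cL^{[\perp]}/\cL$ is isometric to the space of $N-l$ ports. The image of $\cR\cap\cL^{[\perp]}$ in this space is the \emph{reduction} of $\cR$ by $\cL$.

\begin{lemma}\label{lem:mono}
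Reduction increases neither $p$ nor $q$. A network made of $a$ nullators, $b$ norators, $c$ negative resistors and static passive elements satisfies $p\leqslant b+c$ and $q\leqslant a+c$.
\end{lemma}

\begin{proof}
A negative definite subspace of the reduction lifts to one of $\cR$, so $p$ does not increase. Let $\cP\subseteq\cR$ be nonnegative of dimension $N-q(\cR)$, and let $k=\dim(\cP\cap\cL)$. The vectors of $\cP\cap\cL$ have zero power, so they are orthogonal to $\cP$ by the Cauchy--Schwarz inequality. Hence $\cP\cap\cL^{[\perp]}$ is cut out of $\cP$ by at most $l-k$ equations. Its image modulo $\cL$ is nonnegative and has dimension at least $\dim\cP-(l-k)-k=(N-l)-q(\cR)$. So $q$ does not increase.

By Tellegen's theorem, Kirchhoff's laws define a neutral multiport with one port for each edge of the network graph, and its dimension is the number of edges. It therefore has $p=q=0$. Form its direct sum with the elements. Connecting a port $\alpha$ to a port $\beta$ is reduction by the neutral plane on which $V_\alpha=V_\beta$, $I_\alpha=-I_\beta$ and all other variables vanish. This proves the second claim.
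\end{proof}

The next lemma is the classical synthesis of static multiports.

\begin{lemma}\label{lem:static}
Let $\cR$ be a static $N$-port on which the bilinear form $V_1^TI_2$ is symmetric (respectively, skew). Then $\cR$ lies in an $N$-dimensional subspace with the same property that is realized by a transformer and resistors, of which $p(\cR)$ are negative (respectively, by a transformer and gyrators).
\end{lemma}

\begin{proof}
Let $\cU$ be the space of voltage vectors of $\cR$. Since $V_1^TI_2=\pm V_2^TI_1$, this number is a bilinear function $G(V_1,V_2)$ on $\cU$. The subspace
\[
\{(V,I)\mid V\in\cU,\ \ U^TI=G(U,V)\mbox{ for all }U\in\cU\}
\]
contains $\cR$ and has dimension $N$. Write $G$ as a sum of terms $\pm\ell(U)\ell(V)$ with $p(\cR)$ minus signs, or as a sum of terms $\ell(U)\ell'(V)-\ell'(U)\ell(V)$, where $\ell,\ell'$ are linear functionals. Use a transformer to impose $V\in\cU$ and to produce the voltages $\ell(V),\ell'(V)$. Attach a resistor of value $\pm1$, or a gyrator, for each term.
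\end{proof}

We also use Witt's theorem \cite[Chapter III]{Art57}: a bijective isometry between two subspaces of a nondegenerate real quadratic space extends to an isometry of the whole space.

\section{Realizability with active and singular elements}

\begin{problem}\label{prob}
Given $\B$, find all $(a,b,c)$ such that $\B$ is realized by a network of passive elements and at most $a$ nullators, $b$ norators and $c$ negative resistors.
\end{problem}

\begin{definition}
Let \eqref{eq:min} be a minimal representation of $\B$. For a symmetric matrix $K$, put
\[
\Delta_K(x,u):=v^Ti-x^TK(Ax+Bu).
\]
The \emph{activity index} of $\B$ is $\nu(\B):=\min\{\sigma_-(\Delta_K)\mid K>0\}$.
\end{definition}

Along trajectories, $\Delta_K$ is the supplied power less the rate of increase of $\frac12x^TKx$. Hence $\nu(\B)=0$ says that $\B$ has a positive definite quadratic storage function of the minimal state. By Proposition \ref{prop:state}, $\nu(\B)$ depends only on $\B$.

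\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\B$ be any $n$-port behavior and let $a,b,c$ be nonnegative integers. Then $\B$ has a realization as in Problem \ref{prob} if and only if
\begin{equation}\label{eq:main}
b+c\geqslant\nu(\B)\qquad\mbox{and}\qquad a+c\geqslant\nu(\B)+n-\m(\B).
\end{equation}
In that case there is such a realization whose only reactive elements are $d$ capacitors, where $d$ is the McMillan degree of $\B$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\B$ be any $n$-port behavior, and let all passive elements be available.
\begin{enumerate}
\item The least number of negative resistors that realize $\B$ and the least number of nullors that realize $\B$ are both $\nu(\B)+\max(0,n-\m(\B))$.
\item Nullators alone suffice if and only if $\nu(\B)=0$. The least number of them is then $n-\m(\B)$.
\item One always has $\nu(\B)\leqslant n$.
\end{enumerate}
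\end{corollary}

The case $a=b=c=0$ of the theorem is the known description of passive networks \cite{Hug17a,Hug17b}. For $\m(\B)=n$, Statements 1 and 3 give the bound of \cite{CY61}. Statement 2 applies to the tall and autonomous behaviors singled out in \cite{SBA11}.

Call a network \emph{reciprocal} if it consists of resistors of either sign, inductors, capacitors and transformers. Let $\nur(\B)$ be the least number of negative resistors in a reciprocal realization of $\B$. If $\B=\B_Z$ with $Z$ proper and symmetric, there is a unique nonsingular symmetric matrix $T$ such that (see \cite{YT66,Wil72})
\begin{equation}\label{eq:T}
TA=A^TT,\qquad TB=C^T .
\end{equation}

\begin{theorem}\label{thm:rec}
Let $\B$ have a proper symmetric impedance.
\begin{enumerate}
\item Whether or not $\B$ is controllable, $\nu(\B)\leqslant\nur(\B)\leqslant2\nu(\B)$. For every $k$ there is a controllable such $\B$ with $\nu(\B)=k$ and $\nur(\B)=2k$.
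\item Let $\B$ be controllable. It has a reciprocal realization with at most $n_C$ capacitors, $n_L$ inductors and $c$ negative resistors if and only if there are matrices $K_C,K_L\geqslant0$ with
\[
K_C-K_L=T,\quad \rank K_C\leqslant n_C,\quad \rank K_L\leqslant n_L,\quad \sigma_-(\Delta_{K_C+K_L})\leqslant c .
\]
\item Let $\B$ be controllable. Then $\nur(\B)=\min\{\sigma_-(\Delta_K)\mid K\geqslant T,\ K\geqslant-T\}\leqslant n$, and this number is attained with at most $2d$ reactive elements.
\end{enumerate}
\end{theorem}

For rational data, both minima can be computed by quantifier elimination over the reals. The condition $\nu(\B)=0$ is a linear matrix inequality, and for one-ports it settles the count. The next case is already hard.

\begin{theorem}\label{thm:hard}
Let the input be a strictly proper symmetric $2\times2$ rational matrix $Z$ with rational coefficients written in binary. It is NP-hard to decide whether $\nu(\B_Z)\leqslant1$, and it is NP-hard to decide whether $\nur(\B_Z)\leqslant1$.
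\end{theorem}

\begin{remark}
Classical synthesis prescribes only the impedance $Z$ and tolerates uncontrollable modes. This saves nothing. If $\B$ has the proper impedance $Z$, then restricting $K$ to the controllable subspace gives $\nu(\B_Z)\leqslant\nu(\B)$. Likewise, the proof of necessity in Theorem \ref{thm:rec}(2) uses only that the behavior of the network contains $\B_Z$.
\end{remark}

\subsection{Removal of hidden states}

A network may have many more reactive elements than the McMillan degree of its behavior, and its equations may be singular. The following lemma removes the excess without raising either index. In circuit terms, a superfluous capacitor can be replaced by an open or a short circuit.

\begin{lemma}\label{lem:hidden}
Let $\tilde\cR\subseteq\tilde X\times\tilde X\times\R^{2n}$ carry the form $v^Ti-x^Ty$. Then $\B(\tilde\cR)$ has a minimal representation $\cR$ that satisfies, for the same form, $p(\cR)\leqslant p(\tilde\cR)$ and $q(\cR)\leqslant q(\tilde\cR)$.
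\end{lemma}

\begin{proof}
For a nonzero subspace $\cN\subseteq\tilde X$, let $\pi$ be the orthogonal projection onto $\cN^\perp$ and put
\begin{align*}
\cR^{\rm o}&:=\{(\pi x,y,w)\mid(x,y,w)\in\tilde\cR,\ y\perp\cN\},\\
\cR^{\rm s}&:=\{(x,\pi y,w)\mid(x,y,w)\in\tilde\cR,\ x\perp\cN\}.
\end{align*}
These are the reductions of $\tilde\cR$ by $\cN\times0\times0$ and by $0\times\cN\times0$, so Lemma \ref{lem:mono} applies to them. In each of the following cases, one of them has the same behavior as $\tilde\cR$.

\emph{Case 1: the first components of the vectors of $\tilde\cR$ form a proper subspace $\cN^\perp$.} Every trajectory has $x\perp\cN$, and hence $\dot x\perp\cN$. So $\cR^{\rm o}$ has the same trajectories as $\tilde\cR$.

\emph{Case 2: $\cN:=\{y\mid(0,y,0)\in\tilde\cR\}$ is nonzero.} If $(x,\dot x,w)\in\tilde\cR$, then $(x,\pi\dot x,w)\in\tilde\cR$, so $(\pi x,\pi\dot x,w)\in\cR^{\rm o}$. Conversely, let $(x,\dot x,w)\in\cR^{\rm o}$. A linear lifting gives a smooth $z$ with values in $\cN$ such that $(x+z,\dot x,w)\in\tilde\cR$. Adding $(0,\dot z,0)$ yields a trajectory of $\tilde\cR$.

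\emph{Case 3: there are $\cN\neq0$ and a linear map $A_0:\cN\to\cN$ with $(z,A_0z,0)\in\tilde\cR$ for all $z\in\cN$.} If $(x,\dot x,w)\in\tilde\cR$, subtract $(z,A_0z,0)$ with $z=x-\pi x$. This shows that $(\pi x,\pi\dot x,w)\in\cR^{\rm s}$. Conversely, let $(x,\dot x,w)\in\cR^{\rm s}$. Then $(x,\dot x+g,w)\in\tilde\cR$ for a smooth $g$ with values in $\cN$. Solving $\dot z=A_0z+g$ and adding $(z,A_0z,0)$ yields a trajectory of $\tilde\cR$.

Each step lowers the state dimension, so we reach a subspace $\cR$ to which no case applies. Choose components $u$ of $w$ that are coordinates on $\{w\mid(0,y,w)\in\cR\mbox{ for some }y\}$. The map $(x,y,w)\mapsto(x,u)$ on $\cR$ is surjective because Case 1 fails, and injective because Case 2 fails. So $\cR$ has the form \eqref{eq:min}. The pair $(C,A)$ is observable because Case 3 fails.
\end{proof}

\section{Proof of the main result: Theorem \ref{thm:main}}

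\noindent{\bf Only if part.} Extract the reactive elements from a realization of $\B$. By Lemmas \ref{lem:mono} and \ref{lem:hidden}, $\B$ has a minimal representation $\cR$ with $p(\cR)\leqslant b+c$ and $q(\cR)\leqslant a+c$. In an orthonormal basis of the state space, the power form of $\cR$ is $\Delta_I$. Hence $p(\cR)\geqslant\nu(\B)$. Since $\cR$ has $d+n$ ports and dimension $d+\m$, equation \eqref{eq:pq} gives $q(\cR)=p(\cR)+n-\m$. This proves \eqref{eq:main}.

\medskip
\noindent{\bf If part.} Take $K>0$ with $\sigma_-(\Delta_K)=\nu(\B)$, and choose the state basis so that $K=I$. Regard the minimal representation $\cR$ as a static multiport with $V=(v,x)$ and $I=(i,-y)$. By \eqref{eq:pq} and \eqref{eq:main}, $p(\cR)\leqslant b+c$ and $q(\cR)\leqslant a+c$.

Let $\hat\cR$ be the direct sum of $\cR$ with $b+c-p(\cR)$ norators, $a+c-q(\cR)$ nullators and $b$ positive resistors. Its number of ports $N$ and its inertia satisfy
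\[
\sigma_-=b+c,\qquad N-\sigma_+-\sigma_0=a+c,\qquad\sigma_+\geqslant b .
\]
Let $\cR_0$ be the direct sum of $a$ nullators, $b$ norators, $c$ negative resistors, $\sigma_+-b$ positive resistors and $\sigma_0$ short circuits. It too has $N$ ports and inertia $(\sigma_+,\sigma_-,\sigma_0)$. By Witt's theorem, a power-preserving linear bijection $\Theta$ of $\R^N\times\R^N$ maps $\cR_0$ onto $\hat\cR$.

The $2N$-port $\{(\Theta(V,I),(V,-I))\}$ is neutral and has dimension $2N$. By Lemma \ref{lem:static} it is realized by a transformer and gyrators. Terminating its last $N$ ports in the elements of $\cR_0$ realizes $\hat\cR$. The ports added to $\cR$ are decoupled from the others, so leaving them open realizes $\cR$. Finally, unit capacitors at the $d$ state ports impose $y=\dot x$. The resulting network realizes $\B(\cR)=\B$. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
Statements 1 and 2 are the cases $a=b=0$, then $a=b$ with $c=0$, and finally $b=c=0$ of \eqref{eq:main}. For Statement 3, observability lets us write $Ax+Bu=A_0x+Gw$ with $A_0$ Hurwitz. Let $P>0$ solve $PA_0+A_0^TP=-2I$. Then
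\[
x^TP(Ax+Bu)=-|x|^2+x^TPGw\leqslant\tfrac14\|PG\|^2|w|^2 .
\]
The subspace $v=i$ has codimension at most $n$, and $v^Ti=\frac12|w|^2$ on it. Hence
\begin{equation}\label{eq:small}
\sigma_-(\Delta_{\epsilon P})\leqslant n\quad\mbox{for all sufficiently small }\epsilon>0 .\qedhere
\end{equation}
\end{proof}

\section{Examples}

\begin{example}
The nullator has $\nu=0$ and $\m=0$, so one negative resistor is necessary and sufficient. The proof builds it together with a spare norator. Put $\alpha_k=(V_k+I_k)/2$ and $\beta_k=(V_k-I_k)/2$. A resistor of value $-1$ at the first port imposes $\alpha_1=0$, and a resistor of value $1$ at the second imposes $\beta_2=0$. The isometry that exchanges $\beta_1$ and $\beta_2$ turns this pair into a nullator and a norator. This is the pairing known from \cite{CY61,Car64}.
\end{example}

\begin{example}
The uncontrollable one-port $v=i+x$, $\dot x=x$ has $\Delta_K=i^2+ix-Kx^2$. It is dissipative if storage functions of either sign are admitted, as in \cite{SBA11}: take $K=-1/4$. Every $K>0$ gives one negative square, so it requires exactly one amplifier.
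\end{example}

\begin{example}
Consider the autonomous behavior $i=0$, $\dot v=Av$, a sub-behavior of $n$ open circuits. Here $\m=0$ and $\Delta_K=-v^TKAv$. If $e^{At}$ is bounded for $t\geqslant0$, then $\nu=0$ by Lyapunov's theorem, and $n$ nullators suffice. If $A=I$, then $\nu=n$, and $2n$ amplifiers are required. Thus a behavior that is embedded in a lossless passive one can need the largest number of amplifiers that Corollary \ref{cor:main} allows.
\end{example}

\section{Networks without gyrators}

In this section we prove Theorem \ref{thm:rec}. Let $S=\diag(I,-I)$, partitioned as $(x_C,x_L)$. In the variables \eqref{eq:ports}, symmetry of $V_1^TI_2$ reads
\begin{equation}\label{eq:rec}
v_1^Ti_2-v_2^Ti_1=x_1^TSy_2-x_2^TSy_1 .
\end{equation}
By Tellegen's theorem this holds on the static part of every reciprocal network. By \eqref{eq:T} it also holds, with $T$ in place of $S$, on the minimal representation $\cR$ of $\B_Z$.

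\subsection{The exact count for controllable behaviors}

\begin{proof}[Proof of Statement 2]
{\bf If part.} Write $K_C=F_C^TF_C$ and $K_L=F_L^TF_L$, where $F_C$ and $F_L$ have full row rank, and stack them to form $F$. Then $F^TSF=T$ and $F^TF=K_C+K_L$. The subspace $\{(Fx,Fy,w)\mid(x,y,w)\in\cR\}$ therefore satisfies \eqref{eq:rec}, and its power form is $\Delta_{K_C+K_L}$. Lemma \ref{lem:static} embeds it in a subspace $\tilde\cR$ that satisfies \eqref{eq:rec} and is realized with at most $c$ negative resistors. Attach unit capacitors and inductors. Clearly $\B\subseteq\B(\tilde\cR)$.

For the reverse inclusion let $(\tilde x,\tilde y,v,i)\in\tilde\cR$, and put $x=T^{-1}F^TS\tilde x$ and $y=T^{-1}F^TS\tilde y$. By \eqref{eq:rec}, for all $x_1$ and $u$,
\[
(Cx_1+Du)^Ti-v^Tu=x_1^TTy-x^TT(Ax_1+Bu).
\]
Comparing coefficients and using \eqref{eq:T} gives $y=Ax+Bi$ and $v=Cx+Di$. Hence $\B(\tilde\cR)\subseteq\B$.

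\medskip
\noindent{\bf Only if part.} Let $\tilde\cR$ be the static part of the network, so that $p(\tilde\cR)\leqslant c$. Since $\B_Z\subseteq\B(\tilde\cR)$, every equation obtained by eliminating the state from $\tilde\cR$ is satisfied by $(v,i)=(Z(s),I)$. The equations of $\tilde\cR$ are thus solvable for the state over $\R(s)$. That is, there is a real rational matrix $\tilde x(s)$ with
\[
\tilde z(\lambda)u:=(\tilde x(\lambda)u,\ \lambda\tilde x(\lambda)u,\ Z(\lambda)u,\ u)\in\tilde\cR
\]
for all $u\in\R^n$ and $\lambda\in\Lambda$. Here $\Lambda$ is the set of positive numbers that are neither poles of $\tilde x$ nor eigenvalues of $A$. Put $x(s)=(sI-A)^{-1}B$. By \eqref{eq:rec},
\begin{equation}\label{eq:gram}
\tilde x(\lambda)^TS\tilde x(\mu)=\frac{Z(\lambda)-Z(\mu)}{\mu-\lambda}=x(\lambda)^TTx(\mu),
\end{equation}
and the outer terms also agree for $\lambda=\mu$ by continuity.

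Let $X_1$ be the span of the vectors $\tilde x(\lambda)u$. The vectors $x(\lambda)u$ span $\R^d$ by controllability, and $T$ is nonsingular. So \eqref{eq:gram} shows that $\tilde x(\lambda)u\mapsto x(\lambda)u$ defines a linear surjection $\pi:X_1\to\R^d$ that carries the form $S$ to the form $T$. Let $F$ be the right inverse of $\pi$ with range orthogonal to $\cN:=\ker\pi$. Split $F$ into its capacitor rows $F_C$ and inductor rows $F_L$, and put $K_C=F_C^TF_C$, $K_L=F_L^TF_L$ and $K=F^TF$. The rank bounds hold, and $K_C-K_L=F^TSF=T$.

It remains to bound $\sigma_-(\Delta_K)$. Fix $\lambda_0\in\Lambda$. Let $\cP$ consist of the vectors $(\tilde x,\tilde y,w)$ in the span of the $\tilde z(\lambda)u$ for which $\tilde y-\lambda_0\tilde x\perp\cN$. The map $(\tilde x,\tilde y,w)\mapsto(\pi\tilde x,\pi\tilde y,w)$ sends $\cP$ into $\cR$. We claim that it is onto.

Given $(x,y,v,i)\in\cR$, write $F(y-\lambda_0x)=\sum_l\tilde x(\lambda_l)u_l$. By continuity we may take all $\lambda_l\neq\lambda_0$. Choose $u_0$ so that the vector
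\[
\tilde z(\lambda_0)u_0+\sum_l(\lambda_l-\lambda_0)^{-1}\tilde z(\lambda_l)u_l
\]
has current $i$. This vector has $\tilde y-\lambda_0\tilde x=F(y-\lambda_0x)$, so it lies in $\cP$. Its image in $\cR$ has the prescribed values of $i$ and $y-\lambda_0x$. These values determine a vector of $\cR$, because $A-\lambda_0I$ is invertible. The claim follows.

On $\cP$, the $\cN$-components of $\tilde x$ and $\tilde y$ are $z$ and $\lambda_0z$ for some $z$. Hence
\[
v^Ti-\tilde x^T\tilde y=\Delta_K(\pi\tilde x,i)-\lambda_0|z|^2\leqslant\Delta_K(\pi\tilde x,i).
\]
A subspace on which $\Delta_K$ is negative definite thus lifts to a negative definite subspace of $\tilde\cR$, and $\sigma_-(\Delta_K)\leqslant c$.
\end{proof}

\begin{proof}[Proof of Statement 3]
The formula and the bound $2d$ follow from Statement 2 with $K_C=(K+T)/2$ and $K_L=(K-T)/2$. For the bound $n$ we use the map $K\mapsto TK^{-1}T$ of \cite{Wil72}. Substituting \eqref{eq:T} shows that
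\[
\Delta_{TK^{-1}T}(x,i)=\Delta_K(-K^{-1}Tx,i).
\]
Take $K=\epsilon P$ as in \eqref{eq:small}. For small $\epsilon$ we have $TK^{-1}T\geqslant\pm T$, and so $\nur(\B)\leqslant n$.
\end{proof}

\subsection{What gyrators and redundant elements save}

\begin{proof}[Proof of Statement 1]
Theorem \ref{thm:main} gives $\nu\leqslant\nur$. For the upper bound we average the system with its transpose, a familiar device in passive synthesis. Choose the state basis so that $\sigma_-(\Delta_I)=\nu(\B)$. With $u=i/\sqrt2$, consider
\[
\dot x_1=Ax_1+Bu,\qquad\dot x_2=A^Tx_2+C^Tu,\qquad v=(Cx_1+B^Tx_2)/\sqrt2+Di .
\]
Here $v=(v_1+v_2)/2$, where $(v_1,i)$ ranges over $\B$. The pair $(v_2,i)$ ranges over $\B_Z\subseteq\B$, because $(A^T,C^T)$ is controllable and $Z^T=Z$. Thus $(v,i)\in\B$. Conversely, each $(v,i)\in\B$ is obtained by choosing any $(v_2,i)\in\B_Z$ and putting $v_1=2v-v_2$.

Put $x_C=(x_1+x_2)/\sqrt2$ and $x_L=(x_1-x_2)/\sqrt2$. Then $S$ is the exchange of $x_1$ and $x_2$, so the enlarged system satisfies \eqref{eq:T} with $S$ in place of $T$. Its static part therefore satisfies \eqref{eq:rec}. That part has $2d+n$ ports and dimension $2d+n$, and its power form is $\Delta_I(x_1,u)+\Delta_I(-x_2,u)$. By Lemma \ref{lem:static} it is realized with at most $2\nu(\B)$ negative resistors. The next example proves sharpness.
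\end{proof}

\begin{example}
Consider the two uncoupled one-ports
\[
\dot x_1=-x_1+2i_1,\quad v_1=x_1-\tfrac12i_1,\qquad\dot x_2=x_2+2i_2,\quad v_2=x_2+\tfrac32i_2 .
\]
Put $e=x_1+x_2$ and $x^TKx=e^2+\frac14x_2^2$. On the hyperplane $x_2+i_1+i_2=0$ we have $\dot e=-e$, $x_2\dot x_2=i_1^2-i_2^2$ and $v^Ti=i_1e+\frac12(i_1^2+i_2^2)$. So $\Delta_K=(e+\frac12i_1)^2+\frac34i_2^2\geqslant0$ there, and $\nu\leqslant1$. With gyrators, the two one-ports can share one negative resistor.

On the other hand $T=\frac12I$. For every $K\geqslant T$, on the plane $\dot x=2x$,
\[
\Delta_K\leqslant v^Ti-|x|^2=-\tfrac5{18}i_1^2-\tfrac12i_2^2 .
\]
For the direct sum of $k$ copies, the same two computations give $\nu\leqslant k$ and $\nur\geqslant2k$. Since $\nur\leqslant2\nu$, both are equalities.
\end{example}

\begin{example}
Let $Z(s)=\sum_{l=1}^d1/(s-l)$, so that $A=\diag(1,\dots,d)$ and $T=I$. Then $K_C=I+K_L$ has rank $d$. On the subspace $i=0$, $K_Lx=0$ we have $\Delta_{K_C+K_L}=-x^TAx$, which is negative definite. Every reciprocal realization therefore has $n_C\geqslant d$ and $c+n_L\geqslant d$. With only $d$ reactive elements, $d$ negative resistors are needed. By Statement 3 one negative resistor suffices with $2d$ reactive elements, and it requires at least $2d-1$ of them.
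\end{example}

\section{Lossless behaviors and two-ports}

We now study impedances that are lossless with an indefinite storage function. For these the activity index has a frequency-domain description, from which we deduce Theorem \ref{thm:hard}.

\subsection{Foster forms with indefinite residues}

Let
\begin{equation}\label{eq:foster}
Z(s)=\sum_lR_l\,\frac{s}{s^2+\omega_l^2},
\end{equation}
where the $\omega_l>0$ are distinct and the $R_l$ are real symmetric. Assume that $\kappa:=2\sum_l\sigma_-(R_l)$ is positive. Let $W_l$ be the inverse of $R_l$ on its range.

Let $\cV$ be the space of strictly proper real rational vectors $\varphi$ whose poles are simple and lie among the $\pm\jj\omega_l$, and whose residue $\varphi_l$ at $\jj\omega_l$ lies in the complex range of $R_l$. Put
\[
H(\varphi):=4\sum_l\varphi_l^*W_l\varphi_l .
\]
A real subspace of $\cV$ is \emph{maximal negative} if it has dimension $\kappa$ and $H$ is negative definite on it. Its \emph{rank} is the dimension of its span over $\R(s)$.

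\begin{prop}\label{prop:foster}
For $Z$ as above, the following hold.
\begin{enumerate}
\item $\nu(\B_Z)$ is the least rank of a maximal negative subspace.
\item $\nur(\B_Z)\leqslant1$ if and only if some maximal negative subspace consists of rational multiples of one vector that is an odd function of $s$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Pi_l$ be the orthogonal projection onto the range of $R_l$. A minimal representation has the state $x=(\xi_l,\eta_l)_l$, with $\xi_l,\eta_l$ in that range, and
\[
\dot\xi_l=-\omega_l\eta_l+\Pi_li,\qquad\dot\eta_l=\omega_l\xi_l,\qquad v=\textstyle\sum_lR_l\xi_l .
\]
Let $R=\bigoplus_lR_l$, acting on these ranges. In the coordinates $(\xi,\eta)$ we have $T=\diag(R,-R)$. With $K_0=\diag(R,R)$ we have $v^Ti=x^TK_0\dot x$, so that $\Delta_K=x^T(K_0-K)\dot x$.

Put $x(s)=(sI-A)^{-1}B$. The map
\[
\phi=(\alpha,\beta)\ \mapsto\ x(s)^T\phi=\sum_l\frac{\alpha_ls+\beta_l\omega_l}{s^2+\omega_l^2}
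\]
identifies the state space with $\cV$, and $\phi^TK_0^{-1}\phi$ with $H$. For a subspace $X'$ of the state space, $K_0^{-1}$ maps $X'^\perp$ onto the $K_0$-orthogonal complement of $X'$. Hence
\begin{equation}\label{eq:dual}
K_0>0\mbox{ on }X'\iff X'^\perp\mbox{ contains a maximal negative subspace.}
\end{equation}

\noindent{\bf Statement 1.} Let $K>0$, and let $\Delta_K\geqslant0$ on the kernel of a matrix $E$ with $k$ rows. Define $E(s)$ by $E(s)u=E(x(s)u,u)$. Let $X'$ be spanned by the vectors $x(\lambda)u$ with $\lambda>0$ and $E(\lambda)u=0$. Every vector of $X'$ is the state at $t=0$ of a sum of growing exponential trajectories that stays in $\ker E$. Integrating $\Delta_K$ over $(-\infty,0]$ gives
\begin{equation}\label{eq:KK}
K_0\geqslant K>0\quad\mbox{on }X'.
\end{equation}
If $\varphi\in X'^\perp$, then $\varphi(\lambda)^T$ lies in the row space of $E(\lambda)$ for all $\lambda>0$. So $\varphi^T$ lies in the row space of $E(s)$ over $\R(s)$, and $X'^\perp$ has rank at most $k$. By \eqref{eq:dual} it contains a maximal negative subspace.

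Conversely, take a maximal negative subspace of rank $k$. Let $\cS$ be the intersection of its $\R(s)$-span with $\cV$, and let the rows of $\Phi$ be a basis of $\cS$. By \eqref{eq:dual}, $K_0>0$ on $\ker\Phi$. Note that $B^T\phi=\lim_{s\to\infty}s\,x(s)^T\phi$. Linearly independent limits come from vectors that are independent over $\R(s)$, so $B_1:=\Phi B$ has rank at most $k$. If $\phi\in\cS$ and $B^T\phi=0$, then $x(s)^TA^T\phi=s\,x(s)^T\phi$, so $A^T\phi\in\cS$. It follows that $\Phi A=A_1\Phi+B_1F_1$ for some $A_1$ and $F_1$.

The pair $(A_1,B_1)$ is controllable, being a quotient of $(A-BF_1,B)$. Choose $F_2$ so that $A_0=A_1+B_1F_2$ is Hurwitz, and choose $P>0$ with $PA_0+A_0^TP<0$. For large $t$ the matrix $K=K_0+t\Phi^TP\Phi$ is positive definite. With $z=\Phi x$,
\[
\Delta_K=-t\,z^TP\bigl(A_0z+B_1(i+F_1x-F_2z)\bigr).
\]
This is nonnegative where $B_1(i+F_1x-F_2z)=0$. Hence $\sigma_-(\Delta_K)\leqslant k$.

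\medskip
\noindent{\bf Statement 2.} We use Theorem \ref{thm:rec}(3) and the arguments above with $k=1$. If $K\geqslant-T$, then \eqref{eq:KK} gives $2\xi^TR\xi=x^T(K_0+T)x\geqslant0$ on $X'$. Since $R$ has a negative eigenvalue, the $\xi$-components of $X'$ form a proper subspace. So $X'^\perp$ contains a nonzero $(\alpha,0)$, which is an odd vector. As $X'^\perp$ has rank one, all its elements are multiples of this vector.

Conversely, suppose that $\cS$ consists of multiples of an odd vector. Then $\cS$ is invariant under $(\alpha,\beta)\mapsto(\alpha,-\beta)$, so the orthogonal projection onto it has the form $\diag(\Pi',\Pi'')$. The matrix $\Phi^TP\Phi$ dominates a positive multiple of this projection, and $R>0$ on $\ker\Pi'$ and on $\ker\Pi''$. Since $K_0+T=\diag(2R,0)$ and $K_0-T=\diag(0,2R)$, we get $K\pm T\geqslant0$ for large $t$.
\end{proof}

\begin{example}\label{ex:gap}
Arrange the integers $2,\dots,n^2+1$ in an array $(\omega_{tl})_{t,l=1}^n$, and put $\delta=n^{-1}(1+2n^2)^{-2}$. Let $Z=\diag(z_1,\dots,z_n)$, where
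\[
z_t(s)=\frac{s}{s^2+1}-\delta\sum_{l=1}^n\frac{s}{s^2+\omega_{tl}^2}.
\]
The real part of $\lambda/(\lambda^2+\omega^2)$ is $\frac12\re\lambda\,(|\lambda-\jj\omega|^{-2}+|\lambda+\jj\omega|^{-2})$. Let $\re\lambda>0$, and suppose that $\lambda$ is at distance at least $\frac12$ from $\pm\jj\omega_{t1},\dots,\pm\jj\omega_{tn}$. Then $|\lambda\mp\jj|\leqslant(1+2n^2)|\lambda\mp\jj\omega_{tl}|$, so $\re z_t(\lambda)\geqslant0$. The distance condition fails for at most one $t$. Thus $Z(\lambda)+Z(\lambda)^*$ has at most one negative eigenvalue at every point of the open right half-plane.

A subspace of $\cV$ of rank $k$ projects injectively onto some $k$ of the $n$ components, so its dimension is at most $k(2n+2)$. Since $\kappa=2n^2$, Proposition \ref{prop:foster} gives $\nu(\B_Z)\geqslant n^2/(n+1)>n-1$. This $n$-port requires $n$ amplifiers.
\end{example}

\subsection{Proof of Theorem \ref{thm:hard}}

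We reduce from {\sc Partition} \cite{GJ79}: given positive integers $a_1,\dots,a_r$, with $r\geqslant3$, decide whether $\sum_t\pm a_t=0$ for some choice of signs. The idea of encoding such a sum as an interpolation problem with two admissible values at each node appears in \cite{GRS00}.

\medskip
\noindent{\bf Step 1: an interpolation problem.} Let $W_1,\dots,W_J$ be real symmetric $2\times2$ matrices with negative determinants and with $(W_1)_{11}>0$. Let $\mu_k=k+\frac12$ for $k=1,\dots,e$, let $\rho>0$, and let the $\omega_l>0$ be distinct from each other and from the $\mu_k$. Consider
\begin{equation}\label{eq:two}
Z(s)=\sum_{l=1}^JW_l^{-1}\frac{s}{s^2+\omega_l^2}+\begin{bmatrix}\rho&0\\0&0\end{bmatrix}\sum_{k=1}^e\frac{s}{s^2+\mu_k^2}.
\end{equation}
Here $\kappa=2J$. Put $\psi=\prod_l(s^2+\omega_l^2)$ and $\chi=\prod_k(s^2+\mu_k^2)$. For complex $\zeta$, let $w_l(\zeta)$ be the value of the Hermitian form $W_l$ at $(\zeta,1)$. Call $f$ \emph{admissible} if $f=h/\chi$ for a real polynomial $h$ of degree at most $2e$.

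The second components of the vectors of $\cV$ form the $2J$-dimensional space $\mathcal G$ of strictly proper functions with denominator $\psi$. For admissible $f$ and $g\in\mathcal G$ we have $(fg,g)\in\cV$ and
\begin{equation}\label{eq:H}
H(fg,g)=4\sum_l|g_l|^2\,w_l(f(\jj\omega_l))+\frac4\rho\sum_k|f_k|^2|g(\jj\mu_k)|^2 ,
\end{equation}
where $g_l$ and $f_k$ are the residues of $g$ at $\jj\omega_l$ and of $f$ at $\jj\mu_k$.

Suppose that $\nu(\B_Z)\leqslant1$, and take a maximal negative subspace of rank one. On vectors with zero second component, $H$ has at most $2J-2$ negative squares, because $(W_1)_{11}>0$. So the subspace consists of vectors $(fg,g)$ with $f$ fixed. By dimension, $g$ ranges over all of $\mathcal G$. The choice $g=1/\psi$ shows that $f\chi$ is a polynomial, and $g=s^{2J-1}/\psi$ shows that $f$ is proper. Taking $g=s/(s^2+\omega_l^2)$ in \eqref{eq:H}, we conclude that
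\begin{equation}\label{eq:feas}
f\mbox{ is admissible and }w_l(f(\jj\omega_l))<0\mbox{ for all }l .
\end{equation}
If $\nur(\B_Z)\leqslant1$, then Proposition \ref{prop:foster}(2) shows that $f$ can also be taken even.

\medskip
\noindent{\bf Step 2: the instance.} Let $\theta=0$ for the problem about $\nu$, and $\theta=1$ for the problem about $\nur$. Put
\[
e=r-1-\theta,\qquad\tau(s)=\prod_{t=1}^r(s^2+t^2),\qquad c_t=\frac{(\jj t)^\theta\chi(\jj t)}{\tau'(\jj t)},\qquad\gamma=\frac1{4r}.
\]
Each $c_t$ is nonzero. It is purely imaginary for $\theta=0$ and real for $\theta=1$. For admissible $f=h/\chi$, put $y_t=c_tf(\jj t)$. Then
\begin{equation}\label{eq:pf}
\frac{s^\theta h(s)}{\tau(s)}=\sum_{t=1}^r\Bigl(\frac{y_t}{s-\jj t}+\frac{\bar y_t}{s+\jj t}\Bigr).
\end{equation}
The left side is $O(s^{-2})$ at infinity, so $\sum_t\re y_t=0$. Conversely, let the $y_t$ be real with sum zero. Then the right side equals $s/\tau$ times an even polynomial of degree at most $2r-4$. So \eqref{eq:pf} defines an admissible $f$, which is even if $\theta=1$.

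For each $t$ define
\begin{align*}
w_{t,0}(\zeta)&=|c_t\zeta|^2-a_t^2-\gamma,& w_{t,2}(\zeta)&=\im(c_t\zeta)-\gamma,\\
w_{t,1}(\zeta)&=a_t^2-|c_t\zeta|^2-\gamma,& w_{t,3}(\zeta)&=-\im(c_t\zeta)-\gamma,
\end{align*}
where the last two are used only for $\theta=0$. Each function used comes from a real symmetric rational matrix with negative determinant. The matrix of $w_{1,0}$ has a positive $(1,1)$ entry.

Let $\mathcal F$ be the set of admissible $f$ with $|y_t|\leqslant a_t+1$ for all $t$. By \eqref{eq:pf}, the coefficients of their numerators $h$ are bounded by $2((r+1)!)^2\sum_t(a_t+1)$. The zeros of $\chi$ are at distance at least $1$ from each other and at least $\frac14$ from the segments $\jj[t,t+\frac14]$. One can therefore compute in polynomial time an integer $M\geqslant1$ such that, for all $f\in\mathcal F$ and all indices,
\[
|f_k|\leqslant M,\qquad\Bigl|\frac{d}{d\omega}\,w_{t,\iota}(f(\jj\omega))\Bigr|\leqslant M\quad\mbox{for }t\leqslant\omega\leqslant t+\tfrac14 .
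\]
In \eqref{eq:two}, use the matrix of $w_{t,\iota}$ at the frequency $\omega_{t,\iota}=t+\iota\gamma/(12M)$, and put $\rho=1024r^2M^2/\gamma$. Then $J\leqslant4r$, and $Z$ is computed in polynomial time. For $f\in\mathcal F$,
\begin{equation}\label{eq:near}
|w_{t,\iota}(f(\jj\omega_{t,\iota}))-w_{t,\iota}(f(\jj t))|\leqslant\gamma/4 .
\end{equation}

\noindent{\bf Step 3: a partition gives a realization.} Let $y_t=\pm a_t$ have sum zero, and let $f\in\mathcal F$ be given by \eqref{eq:pf}. Then $w_{t,\iota}(f(\jj t))=-\gamma$, so $w_{t,\iota}(f(\jj\omega_{t,\iota}))\leqslant-\gamma/2$ by \eqref{eq:near}. Moreover
\[
|g(\jj\mu_k)|^2\leqslant\Bigl(8\sum_l|g_l|\Bigr)^2\leqslant256r\sum_l|g_l|^2 .
\]
By \eqref{eq:H} and the choice of $\rho$, $H(fg,g)\leqslant-\gamma\sum_l|g_l|^2$. The vectors $(fg,g)$ thus form a maximal negative subspace of rank one. For $\theta=1$ they are multiples of the odd vector $(sf,s)$. Proposition \ref{prop:foster} gives $\nu(\B_Z)\leqslant1$ for $\theta=0$ and $\nur(\B_Z)\leqslant1$ for $\theta=1$.

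\medskip
\noindent{\bf Step 4: a realization gives a partition.} By Step 1 there is an $f$ satisfying \eqref{eq:feas}, and it is even if $\theta=1$. Since $\omega_{t,0}=t$, the inequalities for $w_{t,0}$ show that $f\in\mathcal F$. By \eqref{eq:near},
\[
\bigl||y_t|^2-a_t^2\bigr|<2\gamma,\qquad|\im y_t|<2\gamma .
\]
For $\theta=1$ the second inequality holds because $y_t$ is real. Hence $|(\re y_t)^2-a_t^2|<4\gamma$. As $a_t\geqslant1$, there is a sign $\epsilon_t$ with $|\re y_t-\epsilon_ta_t|<4\gamma$. Since $\sum_t\re y_t=0$, the integer $\sum_t\epsilon_ta_t$ has absolute value less than $4\gamma r=1$. It is therefore zero. \qed

\section{Concluding remarks}

We determined which combinations of nullators, norators and negative resistors realize a given linear behavior when all passive elements are available. The answer depends only on the input cardinality and on the index $\nu(\B)$, which counts the directions in which the best positive definite energy function violates the dissipation inequality. No controllability or unmixing assumption is needed, and states beyond the observable ones are of no use.

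Without gyrators, and for a controllable behavior with a proper symmetric impedance, the energy matrix must dominate $\pm T$. This can double the number of negative resistors, and the minimum may require almost twice as many reactive elements as the McMillan degree. In both settings it is NP-hard to tell whether a two-port needs one negative resistor or two.

For uncontrollable behaviors with a proper symmetric impedance, we determined the gyrator-free count only within a factor of two. We also leave open the least number of nullors when gyrators or transformers are excluded.

\end{document}
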